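# Sharp Step Size Conditions for the Diffusion Approximation of Autoregression with Nonparametric Periodic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare a $d$-dimensional diffusion with unit noise and unknown periodic drift, observed continuously on $[0,T]$, with the Gaussian autoregression given by its Euler scheme with $n$ steps of size $h=T/n$, as $T\to\infty$ and $h\to0$. For a Hölder ball of drifts with exponent $\beta\le1$ or $\beta>d/2-1$, we find the necessary and sufficient condition for global asymptotic equivalence in Le Cam's sense. For Lipschitz drifts it is $nh^7\to0$, $nh^5\to0$ and $nh^3\to0$ in dimensions one, two and three, and it is the familiar condition $nh^2\to0$ from dimension four on. For the same Lipschitz class, the grid values of the diffusion are asymptotically sufficient if and only if $nh^2\to0$, in every dimension. In low dimension the Euler scheme is therefore equivalent to the continuous record at step sizes for which the exact solution on the same grid is not. The main tool is a predictable multiscale correction of the drift which makes the observed information nonrandom.

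*Mathematics Subject Classification.* Primary 62B15; Secondary 62M05, 62M10, 62G20, 60J60.

*Key words and phrases.* Deficiency distance, Euler scheme, ergodic diffusion, nonparametric autoregression, invariant density, asymptotic sufficiency.

## 1 Introduction

Suppose that a vector field $f$ on $\mathbb R^d$ is to be inferred from a continuous record of the diffusion

$$dX_t=f(X_t)\,dt+dW_t,\qquad 0\le t\le T,\quad X_0=0,\tag{1}$$

where $W$ is a standard Brownian motion. The Euler scheme for (1) with step $h=T/n$ is the nonparametric autoregression

$$y_{i+1}=y_i+hf(y_i)+h^{1/2}\xi_i,\qquad i=0,\dots,n-1,\quad y_0=0,\tag{2}$$

with independent standard normal vectors $\xi_i$.

Milstein and Nussbaum (1998) asked whether a diffusion and its Euler scheme pose the same statistical problem. They proved this for scalar diffusions with small noise and $T=1$, when the grid is fine enough. Their argument, related to that of Brown and Low (1996), joins the $y_i$ by Brownian bridges and compares the resulting process with $X$ in total variation. For Lipschitz $f$ and growing $T$ it requires $Th=nh^2\to0$. This is the condition in the later work of Dalalyan and Reiß (2006) on scalar ergodic diffusions, and of Genon-Catalot and Larédo (2014), who allow a known nonconstant diffusion coefficient. Mariucci (2016) treats such coefficients in the small noise case. We know of no earlier result for Lipschitz drifts which either improves on $nh^2\to0$ or shows it to be necessary.

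The range of admissible $h$ tells us how far from a unit root an autoregression still behaves statistically like a diffusion. The variables $z_i=h^{-1/2}y_i$ satisfy

$$z_{i+1}=g(z_i)+\xi_i,\qquad g(x)=x+h^{1/2}f(h^{1/2}x),$$

and for Lipschitz $f$ the derivative of $g$ differs from the identity by $O(h)$. Milstein and Nussbaum contrast the nearly nonstationary case, where this difference is of order $1/n$, with the stable case, where it is fixed. In the stable case Grama and Neumann (2006) proved local equivalence with regression. The intermediate regime $h\to0$, $nh\to\infty$ is the nonparametric counterpart of the moderate deviations from a unit root studied by Phillips and Magdalinos (2007). For periodic drifts, under the smoothness assumptions of theorem 1, we locate the exact point in this regime at which the diffusion approximation fails.

We use the framework of Le Cam (1986). For experiments $\mathbb E=(P_f,\ f\in\Sigma)$ and $\mathbb F=(P'_f,\ f\in\Sigma)$ on Polish spaces, put

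$$\delta(\mathbb E,\mathbb F)=\inf_{\mathsf K}\ \sup_{f\in\Sigma}\|P_f\mathsf K-P'_f\|_{TV},\qquad \Delta(\mathbb E,\mathbb F)=\max\{\delta(\mathbb E,\mathbb F),\delta(\mathbb F,\mathbb E)\},$$

where $\mathsf K$ runs over Markov kernels. Passing to a sufficient statistic, or adjoining independent random variables of known law, gives an experiment at distance zero.

**Definition.** (i) *Two sequences of experiments are asymptotically equivalent if their distance $\Delta$ tends to zero.*

(ii) *A statistic is asymptotically sufficient for $(P_f)$ if it is sufficient for a family $(P'_f)$ on the same space with $\sup_f\|P_f-P'_f\|_{TV}\to0$.*

Section 2 gives the main theorem and reduces it to six lemmas. Section 3 treats the sampled diffusion, and section 4 proves the lemmas.

## 2 Methodology and Main Result

For $\beta>0$ let $r$ be the largest integer smaller than $\beta$. Let $\|f\|_{(\beta)}$ be the maximum of the sup norms of the derivatives of $f$ of order at most $r$ and of the $(\beta-r)$-Hölder constants of those of order $r$. Thus $\|\cdot\|_{(1)}$ is the Lipschitz norm. For a fixed $M>0$ the parameter space is

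$$\Sigma=\{f:\mathbb R^d\to\mathbb R^d\ :\ f\text{ is }\mathbb Z^d\text{-periodic},\ \|f\|_{(\beta)}\le M\}.$$

This set is convex and is compact in sup norm. The drift need not be a gradient. We write

$$b=\min(\beta,1),\qquad \gamma=\frac{1+b}2,\qquad m=T^{d/(2\beta+d)}.$$

Integrals in space are over the torus $\mathbb R^d/\mathbb Z^d$. Positive constants $c,C$ depend only on $d,\beta,M$ and on auxiliary exponents and functions fixed below.

Both models can be placed on the space of continuous paths. Define the *design* by $D_t=X_{h\lfloor t/h\rfloor}$ for $h>0$ and by $D_t=X_t$ for $h=0$, in each case modulo $\mathbb Z^d$. Let $P_f^h$ be the law of

$$dX_t=f(D_t)\,dt+dW_t,\qquad X_0=0,\tag{3}$$

and let $\mathbb E^h$ be the experiment of observing (3) on $[0,T]$. Then $\mathbb E^0$ is (1). For $h>0$, (3) is the interpolated scheme of Milstein and Nussbaum. Its grid values follow (2), and its likelihood depends on them alone, so $\mathbb E^h$ is equivalent to (2). Girsanov's theorem and Pinsker's inequality give their bound in the form

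$$\|P_f^0-P_f^h\|_{TV}^2\le C\,E\int_0^T|f(X_t)-f(X_{h\lfloor t/h\rfloor})|^2dt\le CTh^b.\tag{4}$$

**Theorem 1.** *Let $T\to\infty$ and $h=T/n\to0$, and let the parameter space be $\Sigma$.*

(i) *If $\beta>d/2-1$, the experiments (1) and (2) are asymptotically equivalent if and only if*

$$\text{(A)}\quad T^{d/(2\beta+d)}\,h^{1+b}\to0\qquad\text{and}\qquad\text{(B)}\quad T\,n^{-2\beta/d}\to0 .$$

(ii) *If $\beta\le\min(1,\,d/2-1)$, they are asymptotically equivalent if and only if $Th^\beta\to0$.*

REMARK 1. For Lipschitz drifts the conditions are as follows.

| dimension | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| in terms of $n,h$ | $nh^7\to0$ | $nh^5\to0$ | $nh^3\to0$ | $nh^2\to0$ |
| in terms of $n,T$ | $n\gg T^{7/6}$ | $n\gg T^{5/4}$ | $n\gg T^{3/2}$ | $n\gg T^2$ |

For $d=1$ and $\beta\ge1$ the condition is $nh^{4\beta+3}\to0$. Thus, in dimension one, a step $h=n^{-p}$ with any $0<p<1$ is admissible when the drift is smooth enough.

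REMARK 2. The two conditions have different origins. The invariant densities of (1) and (2) differ by order $h^\gamma$; for smooth drifts this is the bias described by Talay and Tubaro (1990). The effective number of parameters is $m$. A relative change $h^\gamma$ in the information on $m$ parameters becomes visible when $m^{1/2}h^\gamma$ is of order one, as for the additional observations of Le Cam (1974). This accounts for (A). Condition (B) says that $n$ design points must resolve every detectable feature of $f$. It is an obstruction of the kind found by Brown and Zhang (1998).

REMARK 3. The theorem covers all $\beta>0$ when $d\le4$, and all $d$ when $\beta\le1$. It does not cover $1<\beta\le d/2-1$, which occurs only for $d\ge5$. In that range we obtain only that $Th\to0$ is sufficient, by (4), and that $Th^\beta\to0$ is necessary, by lemma 5.

To prove sufficiency in (i), we change the drift of each model slightly, so that both acquire a sufficient statistic with one and the same law. This needs two facts about the design. Put $\omega(K)=1,\ 1+\log K,\ K^{d-2}$ for $d=1,\ d=2,\ d\ge3$ respectively.

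**Lemma 1.** *Let $f\in\Sigma$ and $0\le h\le1$. Suppose that $X$ has an arbitrary history up to time $s$ and follows (3) afterwards. Let $E_s$ denote expectation given that history.*

(i) *The design has a unique invariant density $\mu_f^h$, and $c\le\mu_f^h\le C$. For $t\ge s+2$ the conditional density of $D_t$ is at least $c$.*

(ii) *Divide the torus into $K^d$ cubes $Q$ of side $1/K$, and let $|\phi_Q|\le1_Q$. For every $\tau>0$,*

$$\sum_QE_s\Big(\int_s^{s+\tau}\phi_Q(D_t)\,dt-\tau\int\phi_Q\,\mu_f^h\Big)^2\le C\tau\big(h+K^{-d}\omega(K)\big).$$

Write $\mu_f=\mu_f^0$, and let $\|\cdot\|_{-1}$ be the norm of the Sobolev space $H^{-1}$ of the torus. Define an operator $\Gamma_h$ from vector fields to functions of mean zero by its Fourier coefficients

$$\widehat{\Gamma_h\phi}(k)=2\pi ih\,\chi(2\pi^2h|k|^2)\,k\cdot\hat\phi(k),\qquad \chi(z)=\frac1z-\frac1{e^z-1},\qquad k\ne0.$$

**Lemma 2.** *For $f,g\in\Sigma$ and all sufficiently small $h$:*

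(i) $\|\mu_f-1\|_{(1)}\le C\|f\|_{(\beta)}$ *and* $\|\mu_f-\mu_g\|_2\le C\|f-g\|_{-1}$;

(ii) $\|\mu_f^h-\mu_f\|_2+\|\Gamma_hf\|_2\le C\|f\|_{(\beta)}\,h^\gamma$;

(iii) $\|\mu_f^h-\mu_f-\Gamma_hf\|_2\le C\|f\|_{(\beta)}^2\,h^\gamma$.

The proofs of all lemmas are in section 4. Assume now that $\beta>d/2-1$ and that (A) and (B) hold. Fix $\alpha$ with $\max(0,d/2-1)<\alpha<\beta$, so that $\omega(K)\le CK^{2\alpha}$. Fix also $\beta'>0$ with

$$\beta'\le\beta,\qquad\beta'<d/2,\qquad Tn^{-2\beta'/d}\to0.\tag{5}$$

If $\beta<d/2$, take $\beta'=\beta$. Otherwise any $\beta'$ close enough to $d/2$ will do, since (A) implies $n\ge T^{1+c}$ eventually.

We first work on a time interval $[s,s+R]$ with $R\ge2$, called an *epoch*. Let $j_0$ be the largest integer with $2^{j_0(2\beta+d)}\le R$, and put $K=2^{j_0}$. Let $J$ be the smallest integer with $2^{J\beta}\ge R$. Let $V_j$ be the space of vector fields which are polynomials of degree at most $r$ on each dyadic cube of level $j$, that is, of side $2^{-j}$.

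Suppose that at time $s$ we hold an estimate $\hat f\in V_{j_0}$ of the drift and an estimate $\nu\in\{\mu_g:g\in\Sigma\}$ of the invariant density. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $\Pi_j$ for the orthogonal projection onto $V_j$ in that space. For $f\in\Sigma$ put

$$u=\Pi_Jf-\hat f,\qquad e=\mu_f^h-\nu,\qquad\Lambda(x)=1+K^\beta\sup_{Q(x)}|f-\hat f|,$$

where $Q(x)$ is the cube of level $j_0$ containing $x$.

**Lemma 3.** *Let $0\le h\le1$. There are bounded nonanticipating linear maps $\Phi_t:V_J\to\mathbb R^d$, $s\le t\le s+R$, and a linear map $\Psi:V_J\to V_J$ determined by the path up to time $s+R$, none of them depending on $f$, such that on every path*

$$\int_s^{s+R}|\Phi_tv|^2dt+\|\Psi v\|^2=R\,\|v\|^2\qquad\text{for all }v\in V_J.\tag{6}$$

*If $X$ follows (3) during the epoch, then*

$$\mathcal K=E_s\Big[\int_s^{s+R}|f(D_t)-\hat f(D_t)-\Phi_tu|^2dt+\|\Psi u\|^2\Big]$$

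*satisfies*

$$\mathcal K^{1/2}\le C\Big\{K^{d/2}\|\Lambda e\|_2+\|\Lambda\|_\infty\big(K^{\alpha-\beta}+h^{1/2}K^{d/2-\beta}\big)\log R+R^{1/2}(h/R)^{\beta'/d}\Big\}.\tag{7}$$

Identity (6) makes the information on $u$ nonrandom. Dalalyan and Reiß (2006, 2007) achieve this by stopping the observation cube by cube and supplying the missing information through auxiliary Gaussian variables; the map $\Psi$ is taken from their method. Their cost is linear in the error of the design, whereas $\mathcal K$ is quadratic in it. This is what allows us to reach (A). The maps $\Phi_t$ use a triangular orthogonalization across scales. For independent designs, related orthogonalizations were used by Brown, Cai, Low and Zhang (2002) and by Reiß (2008).

We now build the modified experiment. Fix $R_0\ge2$ and an initial time $T_0$, to be chosen in terms of $R_0$. For large $T$, divide $[T_0,T]$ into consecutive epochs of lengths $R_k=2^{k-1}R_1$, $k=1,\dots,N$, with $R_0\le R_1\le3R_0$. Objects belonging to epoch $k$ carry the index $k$ when necessary. To each epoch we adjoin an independent standard normal vector $\zeta_k$ of dimension $\dim V_J$. We regard it as an element of $V_J$ through an orthonormal basis depending measurably on $\nu_k$.

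Define a law $\tilde P_f^h$ of $(X,\zeta_1,\dots,\zeta_N)$ recursively.

1. On $[0,T_0]$ the drift is $f(X_t)$. From this part of the path compute an estimator $g_1$ with values in $\Sigma$. Put $\nu_1=\mu_{g_1}$ and $\hat f_1=\Pi_{j_0}g_1$.

2. During epoch $k$ the drift is $\hat f_k(D_t)+\Phi_tu_k$. At its end draw $\zeta_k$ from $N(\Psi u_k,I)$, and form the statistic
$$S_k=\int_{\text{epoch }k}\Phi_t^*\big(dX_t-\hat f_k(D_t)\,dt\big)+\Psi^*\zeta_k .$$

3. Put $\hat f_{k+1}=\Pi_{j_0}(\hat f_k+S_k/R_k)$, with the projection of epoch $k$. Let $g_{k+1}$ be the point of $\Sigma$ nearest to $\hat f_{k+1}$ in $H^{-1}$, and put $\nu_{k+1}=\mu_{g_{k+1}}$.

Let $P^*$ be the law obtained in the same way with zero drift on $[0,T_0]$ and with every $u_k$ replaced by zero. It does not depend on $f$. By Girsanov's theorem and (6),

$$\frac{d\tilde P_f^h}{dP^*}=L_f\big(X|_{[0,T_0]}\big)\prod_{k=1}^N\exp\Big\{\langle u_k,S_k\rangle-\frac{R_k}2\|u_k\|^2\Big\},\tag{8}$$

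where $L_f$ is the likelihood of (1) on $[0,T_0]$. The estimates $\hat f_k,\nu_k$ are functions of the initial path and of $S_1,\dots,S_{k-1}$. Hence

$$Y=\big(X|_{[0,T_0]},S_1,\dots,S_N\big)$$

is sufficient for the family $(\tilde P^h_f)$.

For each $v\in V_J$, the variable $\exp\{\langle v,S_k\rangle-R_k\|v\|^2/2\}$ has $P^*$-mean one given the past of epoch $k$. To see this, use (6), integrate out $\zeta_k$, and recall that $\Phi$ is bounded. So $S_k$ is conditionally $N(0,R_kI)$ under $P^*$, and by (8)

$$S_k\sim N(R_ku_k,\,R_kI)\quad\text{under }\tilde P_f^h,\text{ given the past.}\tag{9}$$

The step size does not enter (9) or the recursion for the estimates. Therefore $Y$ has the same law under $\tilde P_f^h$ and $\tilde P_f^0$, and the two modified experiments are exactly equivalent. It remains to compare each of them with its original.

**Lemma 4.** *Given $R_0$, one can choose $T_0$ and $g_1$ so that under $\tilde P_f^h$, for all $f\in\Sigma$, all $k$ and all $x$,*

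$$E\Lambda_k(x)^2\le C,\qquad E\|\Lambda_k\|_\infty^2\le C\log R_k,\qquad E\|\nu_k-\mu_f\|_2^2\le CK_k^{2\alpha}/R_k .$$

*The constant $C$ does not depend on $R_0$.*

Both $P_f^h$, with the $\zeta_k$ adjoined, and $\tilde P_f^h$ are built from one transition kernel for each epoch. The Kullback–Leibler divergence of the original kernel from the modified one is $\mathcal K_k/2$. Exchange the kernels one at a time, and use Pinsker's inequality and (4). This gives

$$\|P_f^h-\tilde P_f^h\|_{TV}\le C(T_0h^b)^{1/2}+C\sum_k\tilde E\,\mathcal K_k^{1/2},$$

where $\tilde E$ is expectation under $\tilde P^h_f$. Split $e_k=(\mu_f^h-\mu_f)+(\mu_f-\nu_k)$. The first part is nonrandom, so lemmas 2 and 4 give

$$K_k^{d/2}\,\tilde E\|\Lambda_ke_k\|_2\le CK_k^{d/2}h^\gamma+CK_k^{\alpha-\beta}(\log R_k)^{1/2}.$$

Insert this into (7) and sum over the geometric sequence $R_k$. Since $hK_k^{d-2\beta}\le\max(h,m^2/n)$, we obtain

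$$\|P_f^h-\tilde P_f^h\|_{TV}\le C\Big\{(T_0h^b)^{1/2}+m^{1/2}h^\gamma+T^{1/2}n^{-\beta'/d}+(\log T)^{5/2}\max\Big(h,\frac{m^2}n\Big)^{1/2}+R_0^{-c}\Big\}.\tag{10}$$

The first three terms tend to zero, by $h\to0$, (A) and (5). For the fourth, (A) gives $h\le T^{-c}$ eventually. Moreover

$$\frac{m^2}n\le h\ \text{ if }\beta\ge\frac d2,\qquad\quad \frac{m^2}n\le T^{\frac{2d}{2\beta+d}-\frac d{2\beta}}\le T^{-c}\ \text{ eventually if }\beta<\frac d2,\tag{11}$$

the latter by (B). So the fourth term tends to zero as well. For the diffusion the same argument leaves only the term $CR_0^{-c}$. Hence $\limsup\Delta(\mathbb E^0,\mathbb E^h)\le CR_0^{-c}$. As $R_0$ is arbitrary, sufficiency in (i) follows. Sufficiency in (ii) follows from (4).

Necessity rests on two decision problems in which the autoregression does better than the diffusion. In the next two lemmas we no longer assume (A) and (B), but still $T\to\infty$ and $h\to0$.

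**Lemma 5.** *For any $\beta>0$ and $d\ge1$, if $\delta(\mathbb E^0,\mathbb E^h)\to0$, then $T\min(h,n^{-2/d})^\beta\to0$.*

**Lemma 6.** *If $\beta>d/2-1$, (B) holds and $\delta(\mathbb E^0,\mathbb E^h)\to0$, then (A) holds.*

The conclusion of lemma 5 says that $n/T^a\to\infty$ for $a=\min\{1+1/\beta,\ d/(2\beta)\}$. This is (B) when $\beta>d/2-1$, and it is $Th^\beta\to0$ otherwise. Together with lemma 6, this completes the proof of theorem 1.

## 3 Sampling from a Diffusion

When the right side of (4) tends to zero, the continuous record, its grid values and the Euler scheme are all asymptotically equivalent. On coarser grids the last two can differ.

**Theorem 2.** *Let $T\to\infty$ and $h=T/n\to0$, with parameter space $\Sigma$ and any $d\ge1$, $\beta>0$. If the experiment of observing $X_h,X_{2h},\dots,X_{nh}$ in (1) is asymptotically equivalent to the continuous record, then $Th^\beta\to0$. For $\beta\le1$, these grid values are asymptotically sufficient if and only if $Th^\beta\to0$.*

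**Proof.** If $\beta\le1$ and $Th^\beta\to0$, asymptotic sufficiency follows from (4). Asymptotic sufficiency implies asymptotic equivalence, so it remains to prove the first assertion.

Suppose that $Th^\beta\ge c_0>0$ along a subsequence. For small fixed $\eta,\kappa>0$ put

$$k=\lceil\eta^{-1}h^{-1/2}\rceil,\qquad\varepsilon=(\kappa/T)^{1/2},\qquad f(x)=\varepsilon\cos(2\pi kx_1)\,\mathbf e_1 .$$

Then $f\in\Sigma$ if $\kappa$ is small enough in terms of $\eta$ and $c_0$. We compare the Hellinger distance $H$ between the laws for $f$ and for $0$ in the two experiments.

For the continuous record, the statistic $Z=\int_0^Tf(X_t)\cdot dX_t$ has mean zero under the zero drift. By lemma 1(i) its mean under $f$ is at least $c\kappa$. Its second moment is at most $C\kappa$ under both. The Cauchy–Schwarz inequality gives $c\kappa\le CH\kappa^{1/2}$, so $H^2\ge c\kappa$.

For the grid values only the first coordinate matters, and we take $W$ scalar. The likelihood ratio of one step from $x$ is $E(L\mid W_h)$, where

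$$L=e^{N-\langle N\rangle/2},\qquad N=\varepsilon\int_0^h\cos 2\pi k(x+W_t)\,dW_t .$$

The Itô isometry gives $E(L-1-N)^2\le C\varepsilon^4h^2$. By Itô's formula,

$$N=\frac{\varepsilon}{2\pi k}\big(\sin2\pi k(x+W_h)-\sin2\pi kx\big)+\pi k\varepsilon\int_0^h\sin2\pi k(x+W_t)\,dt .$$

Given $W_h$, the mean of the last integrand is at most $\exp\{-2\pi^2k^2t(h-t)/h\}$ in absolute value. Hence $|E(N\mid W_h)|\le C\varepsilon/k$. The $\chi^2$-divergence of one step is therefore at most $C(\varepsilon^2k^{-2}+\varepsilon^4h^2)$, uniformly in $x$. The chain rule for the Kullback–Leibler divergence now gives $H^2\le C(\kappa\eta^2+\kappa^2/n)$ for the grid values.

For small $\eta$ the two Hellinger distances stay apart. Since $H$ does not increase under Markov kernels and is uniformly continuous in total variation, the experiments are not asymptotically equivalent. $\Box$

Asymptotic sufficiency of grid values was established by Larédo (1990) in parametric small noise models, and by Milstein and Nussbaum (1998) and Dalalyan and Reiß (2006) in nonparametric ones. Theorem 2 shows that in the present setting, for $\beta\le1$, the bound (4) gives the exact condition for sampling.

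Now take Lipschitz drifts and $d\le3$, and let $n$ satisfy the condition of remark 1 with $n=O(T^2)$. Then the Euler scheme is asymptotically equivalent to the continuous record, while the sampled diffusion is equivalent to neither.

## 4 Proofs of lemmas

**Proof of lemma 1.** The density bounds are of Aronson type; for Euler schemes see Lemaire and Menozzi (2010). We recall the argument for unit noise. Let $q_t$ be the $N(0,tI)$ density and $p_t$ the conditional density of $X_{s+t}-X_s$. The drift is adapted and bounded by $M$, so Itô's formula applied to the heat semigroup gives

$$|p_t-q_t|\le M\int_0^tp_v*|\nabla q_{t-v}|\,dv\le C\int_0^t(t-v)^{-1/2}\,p_v*q_{2(t-v)}\,dv .$$

Iteration yields $p_t\le Cq_{2t}$, and then $|p_t-q_t|\le Ct^{1/2}q_{2t}$, for $t\le1$. For a small fixed $t$ this bounds $p_t$ from below on the ball of radius $t^{1/2}$. These bounds hold for every history. By successive conditioning, the density of $X_{s+t}$ modulo $\mathbb Z^d$ therefore lies in $[c,C]$ for all $t\ge1$.

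This is Doeblin's condition for the diffusion and for the chain (2), uniformly in $h$. It proves (i). Applying the upper density bound to the last unit of time, we also get

$$\Big|E_s\phi(D_{s+v})-\int\phi\,\mu_f^h\Big|\le Ce^{-cv}\|\phi\|_1,\qquad v\ge2.\tag{12}$$

Part (ii) is a variant of proposition 1 of Dalalyan and Reiß (2007). Put $\bar\phi_Q=\phi_Q-\int\phi_Q\mu_f^h$. For $t\ge s$ we have $|E_t\bar\phi_Q(D_{t+v})|\le w(v)$, where

$$w(v)=\begin{cases}2,&v\le h,\\ C\min\{1,K^{-d}(v-h)^{-d/2}\},&h<v<2,\\ CK^{-d}e^{-cv},&v\ge2.\end{cases}$$

Also $\sum_Q|\bar\phi_Q|\le2$ everywhere. Expanding the squares bounds the sum in (ii) by $4\tau\int_0^\infty w\le C\tau(h+K^{-d}\omega(K))$. $\Box$

**Proof of lemma 2.** Let $B=2\Delta^{-1}\operatorname{div}$, where $\Delta$ is here the Laplacian. The stationary Fokker–Planck equation reads $\mu_f=1+B(f\mu_f)$. By elliptic regularity (Gilbarg and Trudinger (2001)), $B$ is bounded from $L^\infty$ to $C^{b/2}$ and from $C^{b/2}$ to $C^{1+b/2}$. Starting from $\mu_f\le C$ and using these two facts in turn, we get the first inequality in (i).

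Next, for $f\in\Sigma$ and $e\in L^2$ of mean zero,

$$\|e\|_2\le C\|e-B(fe)\|_2.\tag{13}$$

Otherwise, since $\Sigma$ is compact and $B$ is a compact operator on $L^2$, there would be $f\in\Sigma$ and $e\ne0$ with $e=B(fe)$. Such an $e$ is a stationary signed density of total mass zero, and (12) forces it to vanish.

For $e=\mu_g-\mu_f$ we have $e-B(fe)=B((g-f)\mu_g)$. The operator $B$ maps $H^{-1}$ to $L^2$, and multiplication by the Lipschitz function $\mu_g$ is bounded on $H^{-1}$. So (13) completes the proof of (i).

Now write $\mu^h=\mu_f^h$ and $z=2\pi^2h|k|^2$. Invariance under (2) means

$$e^z\,\widehat{\mu^h}(k)=\int e^{-2\pi ik\cdot(x+hf(x))}\mu^h(x)\,dx .$$

By Taylor's formula,

$$(e^z-1)\widehat{\mu^h}(k)=-2\pi ih\,k\cdot\widehat{f\mu^h}(k)-4\pi^2h^2\sum_{j,l}k_jk_l\,\hat\lambda_{jl}(k).$$

Here $\lambda_{jl}$ is the image of the measure $f_jf_l\,\mu^hdx$ under $x\mapsto x+thf(x)$, integrated against $(1-t)\,dt$ over $[0,1]$. The multiplier of $B$ is $-2\pi ihk/z$. Dividing by $e^z-1$ for $k\neq0$, we get

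$$\mu^h=1+B(f\mu^h)+\Gamma_h(f\mu^h)+w,\qquad|\hat w(k)|\le Ch\,e^{-z/2}\sum_{j,l}|\hat\lambda_{jl}(k)| .$$

The numbers $e^{-z/2}\hat\lambda_{jl}(k)$ are the Fourier coefficients of $q_{h/2}*\lambda_{jl}$. This function is bounded by $C\|f\|_\infty^2$, because $\mu^h\le C$ and $q_{h/2}(x-y)\le Cq_h(x)$ for $|y|\le Mh$. Hence $\|w\|_2\le Ch\|f\|_\infty^2$.

Since $0<\chi(z)\le\min(1/2,1/z)$, the squared modulus of the multiplier of $\Gamma_h$ is at most $Ch(1-e^{-z})$. With $\xi$ standard normal, it follows that

$$\|\Gamma_h\phi\|_2^2\le Ch\,E\|\phi(\cdot+h^{1/2}\xi)-\phi\|_2^2\le C\min\big\{h\|\phi\|_2^2,\ h^{2\gamma}\|\phi\|_{(b)}^2\big\}.\tag{14}$$

The difference $e=\mu^h-\mu_f$ satisfies

$$e=\Gamma_hf+B(fe)+\Gamma_h(fe)+\Gamma_h\big(f(\mu_f-1)\big)+w.\tag{15}$$

By (13) and (14), $\|e\|_2\le Ch^{1/2}\|e\|_2+C\|f\|_{(\beta)}h^\gamma$. This gives (ii) for small $h$. By (i), (ii) and (14), each of the last four terms in (15) has norm at most $C\|f\|_{(\beta)}^2h^\gamma$. This gives (iii). $\Box$

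**Proof of lemma 3.** Write $[v]_Q=\nu(Q)^{-1}\int_Q|v|\,d\nu$. On a dyadic cube $Q$ choose an orthonormal basis $p_{Q,a}$ of the scalar polynomials of degree at most $r$ in $L^2(Q,\nu/\nu(Q))$, with first element $1$. Since $c\le\nu\le C$, these polynomials are bounded by $C$. Hence, for $Q$ of level $j$ and $f\in\Sigma$,

$$\sup_Q|\Pi_jv|\le C[v]_Q,\qquad\|f-\Pi_jf\|_\infty\le C2^{-j\beta}.\tag{16}$$

The second bound follows from the first by subtracting a Taylor polynomial.

*Step 1: construction.* Let $\kappa\in(0,1/2]$ be a constant chosen below. In this proof put $R_\ell=(1-\kappa)^\ell R$, and let $L$ be the first index with $R_L\le1$. Then $L\le C\log R$. Divide the epoch into consecutive intervals $I_\ell$ of lengths $\tau_\ell=\kappa R_\ell$, $0\le\ell<L$, followed by a last interval of length $R_L$. Thus $R_\ell$ is the time remaining when $I_\ell$ begins.

Consider one interval $I_\ell$, and write $\tau=\tau_\ell$. We use only cubes of levels $j_0,\dots,J$. Call $Q$ *open* at time $t\in I_\ell$ if, for every such cube $Q'\supseteq Q$, the design has spent less than $2\tau\nu(Q')$ time units in $Q'$ since $I_\ell$ began. Let $j(t)$ be the level of the smallest open cube containing $D_t$. If there is none, put $j(t)=-\infty$ and $\Pi_{j(t)}=0$. Define a nonnegative operator $G_\ell$ on $V_J$ by

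$$\langle G_\ell v,w\rangle=\int_{I_\ell}(\Pi_{j(t)}v)(D_t)\cdot(\Pi_{j(t)}w)(D_t)\,dt .$$

Let $\lambda(Q)$ be the time during which $Q$ is the smallest open cube containing $D_t$. By construction, $\sum_{Q'\subseteq Q}\lambda(Q')\le2\tau\nu(Q)$ for all $Q$. Under this condition the dyadic Carleson embedding theorem states that

$$\sum_Q\lambda(Q)[v]_Q^2\le8\tau\|v\|^2 .$$

(It follows from Doob's maximal inequality; see also Nazarov, Treil and Volberg (1999).) By (16), $G_\ell\le C_0\tau I$ on every path, for some constant $C_0\ge1$. Take $\kappa=1/(2C_0)$. Then the spectrum of $(R_\ell I-G_\ell)/R_{\ell+1}$ lies in $[1/2,2]$.

Decompose $V_J$ into $\mathcal W_{j_0}=V_{j_0}$ and $\mathcal W_j=V_j\ominus V_{j-1}$, $j_0<j\le J$. Block Cholesky factorization gives a unique operator $U_\ell$ which preserves every $V_j$, $j_0\le j\le J$, has positive definite diagonal blocks, and satisfies

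$$R_{\ell+1}U_\ell^*U_\ell=R_\ell I-G_\ell.\tag{17}$$

For $v\in V_J$ put $v^{(0)}=v$ and $v^{(\ell+1)}=U_\ell v^{(\ell)}$. Define

$$\Phi_tv=(\Pi_{j(t)}v^{(\ell)})(D_t)\quad(t\in I_\ell),\qquad\Psi v=R_L^{1/2}v^{(L)},$$

and put $\Phi_t=0$ on the last interval. These maps are bounded and do not involve $f$, and $\Phi$ is nonanticipating. By (17),

$$R_\ell\|v^{(\ell)}\|^2=\langle G_\ell v^{(\ell)},v^{(\ell)}\rangle+R_{\ell+1}\|v^{(\ell+1)}\|^2.\tag{18}$$

Summing over $\ell$ gives (6).

*Step 2: the triangular estimate.* Drop the index $\ell$ from $U$ and $G$. We claim that

$$\|(U-I)w\|\le C\,\|\Pi_j(G/\tau-I)w\|\qquad\text{for }w\in\mathcal W_j.\tag{19}$$

By (17), $U^*U=I-\Xi$ with $\Xi=\frac{\kappa}{1-\kappa}(G/\tau-I)$. Write the restriction of $U$ to $V_j=V_{j-1}\oplus\mathcal W_j$ and the compression of $\Xi$ to that space in blocks. Then $U_{21}=0$, and

$$U_{11}^*U_{12}=-\Xi_{12},\qquad U_{22}^2-I=-\Xi_{22}-U_{12}^*U_{12}.$$

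The norms of $U_{11}^{-1}$ and $U_{12}$ are at most $\sqrt2$. So $\|U_{12}w\|\le\sqrt2\,\|\Xi_{12}w\|$. Since $U_{22}$ is positive,

$$\|(U_{22}-I)w\|\le\|(U_{22}^2-I)w\|\le\|\Xi_{22}w\|+2\|\Xi_{12}w\| .$$

This proves (19). For $j=j_0$ only the block $U_{22}$ is present.

*Step 3: the error in one interval.* Define the discrepancy of a cube by

$$\rho_Q=\max_{a,a'}\Big|\frac1{\tau\nu(Q)}\int_{I_\ell}(1_Q\,p_{Q,a}\,p_{Q,a'})(D_t)\,dt-1_{\{a=a'\}}\Big| .$$

Let $\rho_j^*(x)$ be the maximum of $\rho_Q$ over the cubes of levels $j_0,\dots,j$ which contain $x$. If $\rho_j^*<1$ on a cube of level $j$, that cube is open throughout $I_\ell$.

For $w\in\mathcal W_j$ and $v\in V_j$,

$$\langle Gw,v\rangle=\int_{I_\ell}1_{\{j(t)\ge j\}}\,w(D_t)\cdot v(D_t)\,dt .$$

Consider the contribution of a cube $Q$ of level $j$ to $\langle(G/\tau-I)w,v\rangle$. If $Q$ stays open, it is at most $C\rho_Q\|1_Qw\|\|1_Qv\|$ in absolute value. In any case it is at most $C\|1_Qw\|\|1_Qv\|$, since the design spends at most $2\tau\nu(Q)$ time units in $Q$ while $Q$ is open. With (19) this gives

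$$\|(U-I)w\|^2\le C\int|w|^2\min(1,\rho_j^*)^2\,d\nu,\qquad w\in\mathcal W_j.\tag{20}$$

Moreover, the time spent in $Q$ while $Q$ is not open is at most

$$\tau\nu(Q)(1+\rho_Q)\,1_{\{\rho_j^*\ge1\}}\le2\tau\nu(Q)(\rho_j^*)^2.\tag{21}$$

Write $u=\sum_ju_j$ with $u_j\in\mathcal W_j$. Let $\bar u_j(x)$ be the supremum of $|u_j|$ over the cube of level $j$ containing $x$. By (16), $\bar u_{j_0}\le CK^{-\beta}\Lambda$, and $\bar u_j\le C2^{-j\beta}$ for $j>j_0$. Put

$$\theta_j^2=\min\Big\{\|u_j\|_\infty^2,\ E_s\int(\bar u_j\rho_j^*)^2d\nu\Big\},\qquad\Theta_\ell=\sum_j\theta_j .$$

We have $u-\Pi_{j(t)}u=\sum_ju_j1_{\{j(t)<j\}}$. So (20), (21) and Minkowski's inequality give

$$E_s\|(U_\ell-I)u\|^2\le C\Theta_\ell^2,\qquad E_s\int_{I_\ell}|(u-\Pi_{j(t)}u)(D_t)|^2dt\le C\tau_\ell\Theta_\ell^2.\tag{22}$$

To bound $\Theta_\ell$, centre the time integrals in $\rho_Q$ at their stationary means. This gives $\rho_Q\le C[e]_Q+\rho'_Q$, where by lemma 1(ii)

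$$\sum_{Q\text{ of level }j}\nu(Q)\,E_s(\rho_Q')^2\le C\,(h2^{jd}+2^{2j\alpha})/\tau .$$

The right side grows geometrically in $j$. The same bound therefore holds for the mean square of the maximum of $\rho'_Q$ over levels up to $j$. By Doob's inequality, the maximum of $[e]_Q$ over the cubes containing $x$ has $L^2$ norm at most $C\|e\|_2$. Using also Jensen's inequality at level $j_0$, we obtain

$$\theta_{j_0}\le CK^{-\beta}\big\{\|\Lambda e\|_2+\|\Lambda\|_\infty\tau^{-1/2}(K^\alpha+h^{1/2}K^{d/2})\big\},$$

$$\theta_j\le C2^{-j\beta}\big\{\|e\|_2+\tau^{-1/2}2^{j\alpha}+\min\big(1,(h2^{jd}/\tau)^{1/2}\big)\big\},\qquad j>j_0 .$$

Since $\alpha<\beta$, $\beta'\le\beta$ and $\beta'<d/2$, summation gives

$$\Theta_\ell\le C\big\{K^{-\beta}\|\Lambda e\|_2+\|\Lambda\|_\infty\tau_\ell^{-1/2}(K^{\alpha-\beta}+h^{1/2}K^{d/2-\beta})+(h/\tau_\ell)^{\beta'/d}\big\}.\tag{23}$$

*Step 4: accumulation.* We have

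$$u^{(\ell)}-u=\sum_{i<\ell}U_{\ell-1}\cdots U_{i+1}(U_i-I)u .$$

For fixed $i$, the summands form a sequence in $\ell>i$ which satisfies (18) and starts from $(U_i-I)u$. Summing (18) for each such sequence and applying the triangle inequality, we get on every path

$$\Big(\sum_{\ell<L}\langle G_\ell(u^{(\ell)}-u),u^{(\ell)}-u\rangle+R_L\|u^{(L)}-u\|^2\Big)^{1/2}\le\sum_{i<L}R_{i+1}^{1/2}\|(U_i-I)u\|.\tag{24}$$

On $I_\ell$, the drift error in $\mathcal K$ is the value at $D_t$ of

$$(f-\Pi_Jf)+(u-\Pi_{j(t)}u)+\Pi_{j(t)}(u-u^{(\ell)}).$$

The first term is at most $C/R$ by the choice of $J$. The other two are controlled by (22) and (24). On the last interval the drift error is at most $\|\Lambda\|_\infty K^{-\beta}$. Finally, $\|\Psi u\|\le R_L^{1/2}\|u^{(L)}-u\|+\|\Lambda\|_\infty K^{-\beta}$. Hence

$$\mathcal K^{1/2}\le C\sum_{\ell<L}R_\ell^{1/2}\Theta_\ell+C\|\Lambda\|_\infty K^{-\beta}.$$

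Insert (23). Its first and third terms give geometric series, and its second term contributes $L$ equal summands. Since $R^{1/2}K^{-\beta}\le CK^{d/2}$, this is (7). $\Box$

**Proof of lemma 4.** We start with the initial estimator. On each cube $Q$ of a fixed partition, estimate $f$ by

$$\int_0^{T_0}1_Q(X_t)\,dX_t\Big/\int_0^{T_0}1_Q(X_t)\,dt ,$$

with $1_Q$ extended periodically. This is an average of $f$ over $Q$ plus an error which, by lemma 1, is $O_P(T_0^{-1/2})$ uniformly in $f$. Let $g_1$ be the element nearest to this estimate, in sup norm, of a finite net of $\Sigma$. Take the partition and the net fine, and then $T_0$ large. As $\Sigma$ is bounded, we achieve $\sup_fE\|g_1-f\|_\infty^2\le(3R_0)^{-2}$. By (16) and lemma 2(i), the assertions hold for $k=1$.

For the estimates formed after epoch $k$, write $R$, $K$, $\nu$ and $\Pi=\Pi_{j_0}$ for the objects of that epoch. The values $R_{k+1}$ and $K_{k+1}$ are of the same order as $R$ and $K$. By (9), given the past,

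$$\hat f_{k+1}=\Pi f+R^{-1/2}\xi,$$

with $\xi$ standard normal in $V_{j_0}$. On each cube of level $j_0$, therefore, $|f-\hat f_{k+1}|\le CK^{-\beta}(1+|\xi_Q|)$, where $\xi_Q$ is a standard normal vector of fixed dimension. There are at most $R$ cubes, so the two bounds on $\Lambda_{k+1}$ follow.

For $\phi\in H^1$, Poincaré's inequality on each cube and the Lipschitz bound on $\nu$ give

$$\int(f-\Pi f)\cdot\phi=\langle f-\Pi f,\ \phi/\nu-\Pi(\phi/\nu)\rangle\le CK^{-\beta-1}\|\phi\|_{H^1}.$$

Thus $\|f-\Pi f\|_{-1}^2\le CK^{d-2}/R$. Each Fourier coefficient of $\xi$ has second moment at most $C$, and the sum of these moments is at most $CK^d$. Splitting the frequencies at $K$ gives $E\|\xi\|_{-1}^2\le C\omega(K)$. So $E\|\hat f_{k+1}-f\|_{-1}^2\le CK^{2\alpha}/R$. Projection onto the convex set $\Sigma$ does not increase this error, and lemma 2(i) completes the proof. $\Box$

The last two proofs use the following subexperiments. Fix a smooth $\psi$ supported inside the unit cube, with $\int\psi=0$ and $\int\psi^2=1$. For an integer $K$, let $\psi_j(x)=\psi(Kx-j)$, $j\in\{0,\dots,K-1\}^d$, extended periodically. Given $f_0$, an amplitude $\varepsilon$ and a set $\mathcal J$ of indices, put

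$$f_\sigma=f_0+\varepsilon\sum_{j\in\mathcal J}\sigma_j\psi_j\,\mathbf e_1,\qquad\sigma\in\{-1,1\}^{\mathcal J}.$$

Then $\|f_\sigma-f_0\|_{(\beta)}\le C\varepsilon K^\beta$ and $\|f_\sigma-f_0\|_{-1}\le C\varepsilon/K$. In both experiments the likelihood relative to $f_0$ is $\exp\sum_j(\sigma_jS_j-A_j/2)$, where now

$$S_j=\varepsilon\int_0^T\psi_j(D_t)\,\mathbf e_1\cdot(dX_t-f_0(D_t)dt),\qquad A_j=\varepsilon^2\int_0^T\psi_j^2(D_t)\,dt .$$

Under $f_\sigma$, the processes $S_j-\sigma_jA_j$ are orthogonal martingales with brackets $A_j$. We give $\sigma$ the uniform prior. Given the data, the $\sigma_j$ are then independent with means $\tanh S_j$.

**Proof of lemma 5.** Put $\delta_0=\min(h^{1/2},n^{-1/d})$, and suppose that $T\delta_0^{2\beta}\ge c_0>0$ along a subsequence. Take $f_0=0$, let $\mathcal J$ contain all indices, and put

$$K=\lceil1/(\eta\delta_0)\rceil,\qquad\varepsilon=(\kappa/T)^{1/2}.$$

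Here $\eta$ is small and fixed. The constant $\kappa>0$ is small enough, in terms of $\eta$ and $c_0$, that all $f_\sigma$ lie in $\Sigma$. The constants below depend on neither $\eta$ nor $\kappa$.

A decision is a vector $w\in\mathbb R^{\mathcal J}$ with $|w|\le1$ and at most $n$ nonzero entries. Its gain is $w\cdot\sigma$. Put $\vartheta=(\tanh S_j)_j$. For any randomized rule, the gain has conditional mean $w\cdot\vartheta$ and conditional second moment at most $1+|S|^2$. Since $\sum A_j\le C\kappa$, the Burkholder–Davis–Gundy inequality for vector martingales gives $E|S|^4\le C\kappa^2$ in both experiments. In particular, the gains of all rules have uniformly bounded second moments.

For the Euler scheme the design takes at most $n$ values on $[0,T)$. So $w=\vartheta/|\vartheta|$, with $w=0$ if $\vartheta=0$, is a permitted decision. Lemma 1(i) gives $E\sum A_j\ge c\kappa$, hence $E|S|^2\ge c\kappa$ for small $\kappa$. As $\tanh^2x\ge x^2-x^4$, also $E|\vartheta|^2\ge c\kappa$. By Hölder's inequality the mean gain is

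$$E|\vartheta|\ge(E|\vartheta|^2)^{3/2}(E|\vartheta|^4)^{-1/2}\ge c\kappa^{1/2}.\tag{25}$$

For the diffusion, every decision satisfies $w\cdot\vartheta\le(n\sum S_j^4)^{1/4}$. We have $ES_j^4\le CEA_j^2$, and lemma 1(ii) with step zero gives

$$n\sum_jEA_j^2\le C\kappa^2\,nK^{-d}\big(1+\omega(K)/T\big).$$

Here $nK^{-d}\le\eta^d$. If $d\ge3$, then $nK^{-d}\omega(K)/T=K^{-2}/h\le\eta^2$. If $d\le2$, then $\omega(K)/T\to0$, because $K$ grows at most like a power of $T$. So eventually every rule has mean gain at most $C\kappa^{1/2}\eta^{1/4}$. For small $\eta$ this is less than half the bound in (25).

Suppose a kernel reproduces the Euler experiment from the diffusion within $\delta$ in total variation. Apply the Euler rule to its output. By the second moment bounds and the Cauchy–Schwarz inequality, the mean gain changes by at most $C\delta^{1/2}$. Hence $\delta$ cannot tend to zero. $\Box$

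**Proof of lemma 6.** Suppose that $mh^{2\gamma}\ge c_0>0$ along a subsequence. Put $K=\lfloor(c_0h^{-2\gamma})^{1/d}\rfloor$. Then

$$K\to\infty,\qquad K^{2\beta+d}\le T,\qquad K^{d/2}h^\gamma\to c_0^{1/2}.$$

Let $k=1$ if $\beta\ge1$, and $k=\lceil h^{-1/2}\rceil$ if $\beta<1$. In both cases $K/k\to\infty$; in the second this uses $\beta>d/2-1$. For a small fixed $\lambda>0$ put

$$f_0(x)=\lambda k^{-\beta}\cos(2\pi kx_1)\,\mathbf e_1,\qquad\varepsilon=\lambda^2(K^d/T)^{1/2}\le\lambda^2K^{-\beta}.$$

Then $\|f_\sigma\|_{(\beta)}\le C\lambda$, so $f_\sigma\in\Sigma$. Also

$$\Gamma_hf_0=-2\pi\lambda hk^{1-\beta}\chi(2\pi^2hk^2)\sin(2\pi kx_1).$$

Let $\mathcal J$ index the cubes on which $\sin(2\pi kx_1)\le-1/2$ throughout. Eventually $|\mathcal J|\ge K^d/4$. Since $hk^2$ is bounded, $\Gamma_hf_0\ge c\lambda h^\gamma$ on these cubes. By lemma 2, uniformly in $\sigma$,

$$\|\mu_{f_\sigma}^h-\mu_{f_\sigma}-\Gamma_hf_0\|_2\le C\lambda^2h^\gamma,\qquad\|\mu_{f_\sigma}-\mu_{f_0}\|_2\le CK^{-\beta-1}=o(K^{-d/2}).\tag{26}$$

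Let $\iota^h$ be the log-likelihood ratio of $f_\sigma$ against the uniform mixture in $\mathbb E^h$, and let $\iota^0$ be its analogue in $\mathbb E^0$. In either case it equals

$$\sum_{j\in\mathcal J}F(\sigma_jS_j),\qquad F(x)=x-\log\cosh x .$$

We determine its mean and the order of its variance. The argument applies to both experiments.

Fix $\sigma$ and put

$$a_j^h=T\varepsilon^2\int\psi_j^2\mu_{f_\sigma}^h=\lambda^4K^d\int\psi_j^2\mu_{f_\sigma}^h\le C .$$

By lemma 1(ii), the bound $K^d\le m$, and (11), which uses only (B),

$$\sum_jE(A_j-a_j^h)^2\le C\big(K^{2d}/n+K^{d+2\alpha}/T\big)\to0.\tag{27}$$

Continue the process beyond $T$, and let $t_j$ be the time at which $A_j(t)$ reaches $a_j^h$. It is finite by lemma 1. By Knight's theorem (Revuz and Yor (1999), chapter V), orthogonal continuous martingales run on their own clocks are independent Brownian motions. So the variables $\sigma_jS_j(t_j)$ are independent with laws $N(a_j^h,a_j^h)$.

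We have $0<F'<2$ and $F'+F''/2=(F')^2/2$. Apply Itô's formula to $F(\sigma_jS_j)$ between $t_j$ and $T$. The martingale terms are orthogonal for different $j$, so by (27)

$$E\Big(\iota^h-\sum_jF(\sigma_jS_j(t_j))\Big)^2\le C\sum_jE|A_j-a_j^h|+CE\Big(\sum_j|A_j-a_j^h|\Big)^2=o(K^d).$$

Put $I(a)=EF(a+a^{1/2}\xi)$ with $\xi$ standard normal. Given $\sigma$, the variable $\iota^h$ thus has mean $\sum_jI(a_j^h)+o(K^{d/2})$ and variance $O(K^d)$, uniformly in $\sigma$. The derivative $I'(a)=\frac12EF'(a+a^{1/2}\xi)^2$ lies in $[c,2]$ for $0\le a\le C$.

By (26) and lemma 2(ii), all these conditional means, in both experiments, are within $O(K^{d/2})$ of the single number $t_0=\sum_jI(T\varepsilon^2\int\psi_j^2\mu_{f_0})$. Under the joint law of $\sigma$ and the data, therefore,

$$E(\iota^h-t_0)^2+E(\iota^0-t_0)^2=O(K^d).\tag{28}$$

On the other hand, (26) and the mean value theorem give

$$\sum_{j\in\mathcal J}\big(I(a_j^h)-I(a_j^0)\big)\ge\lambda^4K^d(c\lambda-C\lambda^2)h^\gamma .$$

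Fix $\lambda$ small. Then for some $c_1>0$, eventually,

$$E\iota^h-E\iota^0\ge c_1K^{d/2}.\tag{29}$$

We turn this gap into a bound on the deficiency by a list version of the argument of Verdú and Han (1994). Suppose a kernel reproduces the Euler experiment from the diffusion within $\delta$. From its output form the list of those $\sigma$ for which $\iota^h>t$. The prior mass of this list is at most $e^{-t}$, since $\exp\iota^h$ has prior mean one. The list contains the true $\sigma$ with probability at least $P(\iota^h>t)-\delta$. By a change of measure to the mixture, the probability that it does so while $\iota^0\le t-\log K$ is at most $1/K$. Hence for all $t$,

$$P(\iota^h>t)\le P(\iota^0>t-\log K)+K^{-1}+\delta .$$

Integrate over $|t-t_0|\le wK^{d/2}$, with $w$ fixed, and bound the tails by (28). This gives

$$E\iota^h-E\iota^0\le\log K+C_1K^{d/2}/w+2wK^{d/2}(K^{-1}+\delta),$$

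where $C_1$ does not depend on $w$. If $\delta\to0$, then (29) yields $c_1\le C_1/w$ for every $w$, which is impossible. $\Box$
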